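\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[text={6.5in,9.2in},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\M{\mathcal{M}}
\def\Lk{\operatorname{Lk}}
\def\sd{\operatorname{sd}}
\def\supp{\operatorname{supp}}
\def\cone{\operatorname{cone}}
\def\Cmin{\C_{\min}}
\def\Ccol{\C_{\mathrm{col}}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
\textbf{\Large PL collapsible links characterize convexity\\[3pt] of neural codes up to subdivision}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A neural code is convex if it lists the regions cut out by a family of convex open sets. Curto et al.\ showed that a code has no local obstruction to convexity exactly when every face missing from it has a contractible link in the simplicial complex of the code. This condition does not imply convexity, and neither do its later refinements. We prove a converse that holds up to subdivision. Subdividing the complex of a code gives a new code, on more neurons, whose missing faces occupy the same subset of the same polyhedron. We show that a code has a convex subdivision if and only if the link of every missing face is piecewise linearly collapsible. In that case all sufficiently high barycentric subdivisions have both open and closed convex realizations, in a dimension independent of the number of subdivisions. No assumption is made on how the missing faces are arranged. For codes on at most eight neurons, and for codes whose words have size at most three, it follows that having no local obstructions is equivalent to having a convex subdivision.

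\medskip
\noindent\textbf{Keywords:} neural coding, convex codes, local obstruction, link, collapsibility, barycentric subdivision

\section{Introduction}

A place cell in the hippocampus is active when the animal is in a particular, roughly convex, part of its environment \cite{OKeefe}. The firing patterns of a population of such cells therefore record how a family of convex sets overlaps. One would like to recognize this geometric origin from the firing patterns alone \cite{ring}.

The basic tool is topological. Giusti and Itskov \cite{GI} introduced local obstructions to convexity, and Curto, Gross, Jeffries, Morrison, Omar, Rosen, Shiu, and Youngs \cite{Curto} characterized them in terms of links. Many obstructions of a different, non-local kind have been found since. In this work we show that every obstruction that persists under subdivision of the code can be seen in a single link, and we determine exactly which links are responsible.

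\subsection{Convex codes}

A \emph{code} on $n$ neurons is a family $\C$ of subsets of $[n]$, called \emph{codewords}, with $\emptyset\in\C$. Sets $U_1,\dots,U_n\subseteq\R^d$ assign to each point $x$ the \emph{label} $\{i\mid x\in U_i\}$. They \emph{realize} $\C$ if the labels that occur are exactly the codewords. The code is \emph{convex} if it is realized by convex open sets, and \emph{closed convex} if it is realized by convex closed sets. Neither property implies the other \cite{CGIK}. We ignore neurons that never fire, and we exclude the trivial code $\{\emptyset\}$.

Our main result is Theorem~\ref{thm:main}, and Section~\ref{sec:examples} illustrates it. Section~\ref{sec:covers} constructs convex covers from a combinatorial device that we call a folding structure. Section~\ref{sec:links} obtains folding structures from collapsible links and completes the proof. Section~\ref{sec:compare} compares the result with the original local obstructions.

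\subsection{Preliminaries}

\paragraph{Complexes and links.}
All complexes are finite, and $|\Delta|$ is the geometric realization of $\Delta$. The \emph{link} of a face $\sigma$ is
\[
\Lk_\sigma(\Delta)=\{\omega\mid \omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}.
\]
We write $*$ for the join, $\bar\sigma$ for the complex of all subsets of $\sigma$, and $\partial\sigma$ for the complex of proper subsets. The smallest complex containing a code $\C$ is $\Delta(\C)$. The elements of $\Delta(\C)\setminus\C$ are the \emph{missing faces} of $\C$.

An \emph{elementary collapse} deletes a nonempty face $\alpha$ and a face $\alpha\cup\{b\}$ that is the only face properly containing $\alpha$. A complex is \emph{collapsible} if elementary collapses reduce it to a vertex. It is \emph{PL collapsible} if it has a collapsible subdivision. The latter property is invariant under piecewise linear (PL) homeomorphisms \cite[Chapter III]{Zeeman}, and it implies contractibility. The complex $\{\emptyset\}$, which is the link of a facet, has none of these properties.

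\paragraph{Subdivisions of a code.}
Let $\Delta'$ be a simplicial subdivision of $\Delta$. The \emph{carrier} of a face of $\Delta'$ is the smallest face of $\Delta$ that contains it geometrically. The carrier of $\emptyset$ is $\emptyset$.

\begin{definition}
A \emph{subdivision} of a code $\C$ is a code of the form
\[
\C'=\{\sigma'\in\Delta'\mid \text{the carrier of $\sigma'$ belongs to }\C\},
\]
where $\Delta'$ is a subdivision of $\Delta(\C)$. If $\Delta'$ is the $m$th barycentric subdivision, we write $\C'=\sd^m\C$.
\end{definition}

We have $\Delta(\C')=\Delta'$, and the relative interiors of the missing faces of $\C$ and of $\C'$ have the same union. In combinatorial terms, the neurons of $\sd\C$ are the nonempty faces of $\Delta(\C)$. Its nonempty codewords are the chains whose largest element is in $\C$.

\paragraph{Known obstructions.}
Our starting point is the following theorem, which may be read here as the definition of having no local obstructions.

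\begin{theorem}[Curto et al.\ \cite{Curto}]\label{thm:curto}
A code $\C$ with $\Delta(\C)=\Delta$ has no local obstructions if and only if it contains
\[
\Cmin(\Delta)=\{\sigma\in\Delta\mid\Lk_\sigma(\Delta)\text{ is not contractible}\}\cup\{\emptyset\}.
\]
Every convex code satisfies this condition.
\end{theorem}

The condition implies convexity for codes with at most four neurons \cite{Curto} or at most three maximal codewords \cite{JSS}, but not in general \cite{LSW}. Chen, Frick, and Shiu \cite{CFS} proved that it characterizes the codes of good covers. They also proved that missing faces of convex codes have collapsible links. Jeffs and Novik \cite{JN} studied the still stronger requirement that each such link be the nerve of a convex open cover of a convex set, and asked which spaces have triangulations of this kind.

All of these tests examine one missing face at a time. Further obstructions come from the interaction of several missing faces, as in order-forcing \cite{JLY}, wheels \cite{wheels}, and oriented matroids \cite{KLR}. In the positive direction, Cruz, Giusti, Itskov, and Kronholm \cite{CGIK} proved that a code is convex if it contains the set $\mathcal F_\cap(\Delta)$ consisting of $\emptyset$ and all intersections of facets.

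\subsection{Summary of main results}

Our theorem has the same form as Theorem~\ref{thm:curto}: there is a unique minimal code, and it is determined by the links. Its conclusion, however, is the existence of convex realizations.

\begin{theorem}[Convexity up to subdivision]\label{thm:main}
For a simplicial complex $\Delta$, let
\[
\Ccol(\Delta)=\{\sigma\in\Delta\mid\Lk_\sigma(\Delta)\text{ is not PL collapsible}\}\cup\{\emptyset\}.
\]
For every code $\C$ with $\Delta(\C)=\Delta$, the following are equivalent:
\begin{itemize}
\item[(i)] $\C\supseteq\Ccol(\Delta)$;
\item[(ii)] some subdivision of $\C$ is convex or closed convex;
\item[(iii)] there are $m_0$ and $d$ such that, for every $m\ge m_0$, the code $\sd^m\C$ is realized in $\R^d$ both by convex open sets and by convex closed sets.
\end{itemize}
\end{theorem}

A face outside $\mathcal F_\cap(\Delta)$ has a cone as its link \cite{Curto}, so
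\[
\Cmin(\Delta)\subseteq\Ccol(\Delta)\subseteq\mathcal F_\cap(\Delta).
\]
In particular $\Ccol(\Delta)$ has simplicial complex $\Delta$. It is the unique minimal code with this complex that has a convex subdivision.

The implication (ii)$\Rightarrow$(i) follows quickly from \cite{CFS,JN}. The new content is (i)$\Rightarrow$(iii), a local-to-global statement. The collapses of different links need not be compatible in any way, and missing faces may alternate with codewords along a chain of faces. Nevertheless a single realization omits all the missing faces of the subdivided code at once.

Having no local obstructions is a property that passes from $\sd\C$ to $\C$. Theorem~\ref{thm:main} identifies the strongest necessary condition for convexity with this feature, whether or not it is phrased in terms of links.

\begin{corollary}\label{cor:optimal}
Let $\mathcal P$ be a property that holds for all convex codes, and that holds for $\C$ whenever it holds for $\sd\C$. Then every code with $\C\supseteq\Ccol(\Delta(\C))$ has property $\mathcal P$. Moreover, this containment is itself such a property.
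\end{corollary}

For several large families we obtain a converse to Theorem~\ref{thm:curto} with its original hypothesis.

\begin{corollary}\label{cor:exact}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\C$ has at most eight neurons;
\item[(b)] every codeword has size at most three;
\item[(c)] $\Delta(\C)$ is a subcomplex of a triangulated $3$-manifold;
\item[(d)] $\Delta(\C)$ is a combinatorial manifold, possibly with boundary.
\end{itemize}
Then $\C$ has no local obstructions if and only if $\sd^m\C$ is convex for all large $m$. In (a), eight cannot be replaced by nine.
\end{corollary}

These results do not decide whether the unsubdivided code is convex. Example~\ref{ex:LSW} shows that subdivision cannot be dropped from their statements.

\section{Examples}\label{sec:examples}

Subdivision does not remove a local obstruction.

\begin{example}
Let $\C=\{12,13,\emptyset\}$, and write $p,q$ for the midpoints of the edges $12,13$. Then $\sd\C=\{1p,2p,1q,3q,p,q,\emptyset\}$. The vertex $1$ is missing from every subdivision, and its link always consists of two points. No subdivision is convex.
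\end{example}

The next example shows why Theorem~\ref{thm:main} cannot be proved by realizing the links separately.

\begin{example}\label{ex:LSW}
The code $\C=\{2345,123,134,145,13,14,23,34,45,3,4,\emptyset\}$ is not convex \cite{LSW}. The link of the missing vertex $1$ is the path with edges $23,34,45$, and the link of every other missing face is a cone. Each of these links is the nerve of a convex open cover of a convex set, but the covers cannot be assembled into one realization. Since the links are collapsible, $\sd^m\C$ is convex for all large $m$.

Similarly, the code $\{123,234,345,456,156,126,12,23,34,45,56,16,\emptyset\}$ is convex but not closed convex \cite{CGIK}. Its high barycentric subdivisions are both.
\end{example}

Contractibility cannot replace PL collapsibility in the theorem.

\begin{example}\label{ex:dunce}
Let $L$ be an eight-vertex triangulation of the dunce hat \cite{BD}. Following \cite{CFS}, let $\C$ consist of all faces of $\cone_v(L)$ except $\{v\}$. The link $L$ is contractible, so this nine-neuron code has no local obstructions. No subdivision of $L$ admits an elementary collapse. Hence no subdivision of $\C$ is convex.
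\end{example}

\section{Convex covers from folding structures}\label{sec:covers}

In this section we build convex covers with a prescribed nerve in which prescribed faces never occur as labels. The construction applies to a complex and to all of its regular subdivisions.

\subsection{Folding structures}

\begin{definition}\label{def:fold}
A \emph{folding structure} on a complex $T$ consists of an ordering $v_0,\dots,v_N$ of its vertex set $V$, a partition of $V$ into a set $W\ni v_0$ of \emph{solid} vertices and a set $H$ of \emph{hollow} vertices, and the following data. Let $T_j$ be the restriction of $T$ to $\{v_0,\dots,v_j\}$.
\begin{itemize}
\item[(a)] Each $v_j$ with $j\ge1$ has a solid \emph{parent} $w_j$. Here a parent of $v_j$ is an earlier vertex $w_j$ such that $v_j\in F\in T_j$ implies $F\cup\{w_j\}\in T_j$.
\item[(b)] Each hollow vertex $u=v_j$ has a set $A(u)\subseteq W$ of \emph{anchors}. The anchors precede $u$ and are different from $w_j,w_{j+1},\dots,w_N$.
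\end{itemize}
A face $G$ is \emph{forbidden} if $G\cap W\subseteq A(u)$ for some $u\in G\cap H$.
\end{definition}

Condition (a) describes a strong collapse in the sense of Barmak and Minian \cite{BM}. The hollow vertices keep track of missing faces. The anchors allow a missing face to contain codewords.

\begin{example}
Let $T$ have facets $1236,1346,1456$. Order its vertices as $3,6,1,2,4,5$. Give $5$ the parent $4$, and give $6,1,2,4$ the parent $3$. With $H=\{1\}$ and $A(1)=\{6\}$, the forbidden faces are $1$ and $16$.
\end{example}

We first turn a folding structure into a family of affine functions whose approximate minimizers always form a face. For a probability vector $\lambda=(\lambda_F)$ indexed by the nonempty faces of $T$, put
\[
\lambda[v]=\sum_{F\not\ni v}\lambda_F .
\]
Given vectors $x^F\in\R^W$, tolerances $r_w>0$ for $w\in W$, and $\eta\ge0$, define
\begin{gather*}
x(\lambda)=\sum_F\lambda_Fx^F,\qquad \mu(\lambda)=\min_{w\in W}\bigl(x_w(\lambda)+r_w\bigr),\\
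S_\eta(\lambda)=\{w\in W\mid x_w(\lambda)-r_w\le\mu(\lambda)\}\cup\{u\in H\mid\lambda[u]\le\eta\}.
\end{gather*}

\begin{lemma}\label{lem:scales}
Let $T$ have a folding structure, and let $\theta>0$ and $k\ge|V|$. The vectors $x^F$, the tolerances $r_w$, and a number $\eta\in(0,1]$ can be chosen so that:
\begin{itemize}
\item[(a)] $x^F_w=0$ if $w\in F$, and $x^F_w\ge2kr_w$ if $w\notin F$;
\item[(b)] $S_\eta(\lambda)\in T$ for every $\lambda$;
\item[(c)] $\mu(\lambda)<\theta r_a$ whenever $u\in S_\eta(\lambda)\cap H$ and $a\in A(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to obtain (a)--(c) with $\eta=0$. Indeed, suppose that (b) or (c) then failed at $\lambda_i$ for a sequence $\eta_i\to0$. Passing to a subsequence, we may assume that $\lambda_i\to\lambda$, that $S_{\eta_i}(\lambda_i)$ is a fixed set $S$, and that any offending pair $u,a$ is fixed. By continuity $S\subseteq S_0(\lambda)$, and the same condition fails at $\lambda$ with $\eta=0$.

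We use induction on $N$, keeping $k$ and $\theta$ fixed. For $N=0$ take $x=0$ and $r=1$. For $N\ge1$ write $v=v_N$ and $w=w_N$, and mark the data already chosen for $T_{N-1}$ with bars. The map $\rho$ that sends $v$ to $w$ and fixes the other vertices takes faces of $T$ to faces of $T_{N-1}$. Let $M=\max_F\bar x^F_w$, and choose $\eps>0$ with
\begin{equation}\label{eq:eps}
2\eps<1/k,\qquad (2M+2)\eps<\min(1,\theta)\cdot\min_y\bar r_y .
\end{equation}
For solid $y\ne v,w$ put $x^F_y=\bar x^{\rho(F)}_y$ and $r_y=\bar r_y$. Put
\[
x^F_w=\bar x^{\rho(F)}_w+\eps\cdot\mathbf 1_{\{v\in F,\ w\notin F\}},\qquad r_w=\frac{\eps}{2k}.
\]
If $v$ is solid, also put
\[
x^F_v=\bar x^{\rho(F)}_w+\mathbf 1_{\{v\notin F\}},\qquad r_v=\frac{\eps}{2k}.
\]
Condition (a) follows from the inductive hypothesis, since $r_w\le\bar r_w$ and since $v\in F$ implies $w\in\rho(F)$.

Fix $\lambda$, and let $\bar\lambda$ be its image under $\rho$. As $\eps+r_w\le2\eps<\bar r_w$, every solid $y\neq v$ satisfies
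\[
x_y(\lambda)+r_y\le\bar x_y(\bar\lambda)+\bar r_y,\qquad
x_y(\lambda)-r_y\ge\bar x_y(\bar\lambda)-\bar r_y .
\]
Also $\lambda[u]=\bar\lambda[u]$ for hollow $u\ne v$. Therefore
\[
\mu(\lambda)\le\bar\mu(\bar\lambda),\qquad S_0(\lambda)\setminus\{v\}\subseteq\bar S_0(\bar\lambda).
\]
By Definition~\ref{def:fold}(b), neither $v$ nor $w$ is an anchor, so no anchor has changed its tolerance. This proves (c) for $u\ne v$. It also proves (b) when $v\notin S_0(\lambda)$.

Suppose now that $v\in S_0(\lambda)$. We claim that $\lambda[v]\le2\eps$. If $v$ is hollow, then $\lambda[v]=0$. If $v$ is solid, the claim follows from
\[
\bar x_w(\bar\lambda)+\lambda[v]-r_v\le\mu(\lambda)\le\bar x_w(\bar\lambda)+\eps+r_w .
\]
In both cases $\bar x_w(\bar\lambda)\le M\lambda[v]\le2M\eps$, and so $\mu(\lambda)\le(2M+2)\eps$. By \eqref{eq:eps}, this gives (c) for $u=v$. It also shows that every solid $y\in S_0(\lambda)\setminus\{v,w\}$ satisfies
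\[
2kr_y\,\lambda[y]\le x_y(\lambda)\le r_y+\mu(\lambda)<2r_y .
\]
Thus $\lambda[y]<1/k$ for all $y\in S_0(\lambda)\setminus\{w\}$, including $v$ and the hollow vertices. These numbers sum to less than $1$, so some face $F$ contains $S_0(\lambda)\setminus\{w\}$. Since $v\in F$, the set $F\cup\{w\}$ is a face. This proves (b).
\end{proof}

\subsection{Regular subdivisions}

Call a subdivision $T'$ of $T$ \emph{regular over $T$} if there is a function $h\colon|T|\to\R$, affine on each simplex of $T'$, with the following property. For every simplex $G$ of $T$ and every nonempty simplex $F\subseteq G$ of $T'$, there is an affine function $\ell$ on $G$ such that $h+\ell\ge0$ on $G$, with equality exactly on $F$. A \emph{derived subdivision} is formed like the barycentric subdivision, with arbitrary interior points in place of the barycenters. We record some standard facts.

\begin{lemma}\label{lem:regular}
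Let $T''$ subdivide $T'$, and let $T'$ subdivide $T$.
\begin{itemize}
\item[(a)] Suppose $h$ shows that $T'$ is regular over $T$. If $\ell$ is affine and $h+\ell\ge0$ on a simplex $G$ of $T$, then the zero set of $h+\ell$ in $G$ is a simplex of $T'$, possibly empty.
\item[(b)] If $T''$ is regular over $T$, then it is regular over $T'$.
\item[(c)] If $T''$ is regular over $T'$ and $T'$ is regular over $T$, then $T''$ is regular over $T$.
\item[(d)] Iterated derived subdivisions of $T$ are regular over $T$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $h$ is convex on $G$, since it has an affine support at every point. So the zero set $Z$ is convex, and it is a union of simplices of $T'$. If $Z\neq\emptyset$, choose one such simplex $F$ that meets the relative interior of $Z$. Let $h+\ell_F\ge0$ vanish exactly on $F$. On $Z$ this function is affine and nonnegative, and it vanishes at a relative interior point. Hence $Z=F$.

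(b) Use the same function $h$.

(c) Let $h_1$ and $h_2$ be functions for $T'$ over $T$ and for $T''$ over $T'$. Given a simplex $F$ of $T''$ inside $G\in T$, let $G'$ be its carrier in $T'$. Choose $h_1+\ell_1\ge0$ on $G$ with zero set $G'$, and $h_2+\ell_2\ge0$ on $G'$ with zero set $F$. Extend $\ell_2$ affinely to $G$. For small $\eps>0$, the function $h_1+\ell_1+\eps(h_2+\ell_2)$ vanishes on $F$ and is positive at all other vertices of $T''$ in $G$. There are finitely many pairs $F,G$, so $h_1+\eps h_2$ works.

(d) A stellar subdivision is regular: take $h=-1$ at the new vertex and $h=0$ at the old ones. A derived subdivision is a sequence of stellar subdivisions, so (c) applies.
\end{proof}

\subsection{Avoiding the forbidden faces}

\begin{proposition}\label{prop:cover}
Let $T$ have a folding structure, and let $T'$ be regular over $T$, with vertex set $V'$. There are a convex polytope $K\subseteq\R^V$ and continuous convex functions $g_y\colon K\to\R$, for $y\in V'$, such that:
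\begin{itemize}
\item[(a)] for every $z\in K$, each of the sets $\{y\mid g_y(z)<2\}$ and $\{y\mid g_y(z)\le2\}$ is a nonempty face of $T'$ whose carrier is not forbidden;
\item[(b)] for every $F'\in T'$ there is $z\in K$ with $g_y(z)<2$ for all $y\in F'$.
\end{itemize}
\end{proposition}

\begin{proof}
Realize $T$ in $\R^V$ with its vertices at the standard basis vectors. Each $y\in V'$ is then a probability vector whose support is its carrier. Let $h$ show that $T'$ is regular. After subtracting a linear function, $h=0$ on $V$. For $z\in\R^V$ put
\[
s_y(z)=h(y)+\langle z,y\rangle ,
\]
so that $s_v(z)=z_v$ for $v\in V$.

\smallskip\noindent\emph{Step 1: constants depending on $T'$.}
Let $G\in T$, and let $Y\subseteq V'\cap|G|$ be a non-face of $T'$. Minimize $\max_{y\in Y}s_y(z)$ subject to $s_y(z)\ge0$ for all $y\in V'\cap|G|$. This is a feasible linear program that is bounded below, so its minimum is attained. The minimum is positive by Lemma~\ref{lem:regular}(a), and it scales with $h$. After multiplying $h$ by a large constant we therefore have, for all $G\in T$,
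\begin{equation}\label{eq:gap}
s_y(z)\ge0\text{ for all }y\in V'\cap|G|\quad\Longrightarrow\quad\{y\in V'\cap|G|\mid s_y(z)\le2\}\in T'.
\end{equation}

For each nonempty $F'\in T'$ with carrier $F$, regularity provides a vector $b^{F'}$ supported on $F$ such that $s_y(b^{F'})\ge1$ for $y\in V'\cap|F|$, with equality for $y\in F'$. In particular $b^{F'}\ge0$. Choose $R$ larger than all coordinates of these vectors, and so large that $h(y)+Ry_v>2$ whenever $y\in V'$ and $y_v>0$. Then
\begin{equation}\label{eq:support}
z\ge0\text{ and }s_y(z)\le2\quad\Longrightarrow\quad z_v<R\text{ for all }v\in\supp y .
\end{equation}

\smallskip\noindent\emph{Step 2: the construction.}
Apply Lemma~\ref{lem:scales} with $\theta=1/R$ and $k=|V|$. Define $\omega\in\R^V$ by $\omega_w=R/r_w$ for solid $w$ and $\omega_u=0$ for hollow $u$. For a nonempty $F'\in T'$ with carrier $F$, define $z^{F'}\in\R^V$ by
\[
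z^{F'}_w=b^{F'}_w+\omega_wx^F_w\quad(w\in W),\qquad
z^{F'}_u=b^{F'}_u+\frac R\eta\,\mathbf 1_{\{u\notin F\}}\quad(u\in H).
\]
This vector agrees with $b^{F'}$ on $F$, and its other coordinates are at least $R$. By \eqref{eq:support} and the choice of $b^{F'}$, we have $s_y(z^{F'})\ge1$ for all $y\in V'$, with equality for $y\in F'$.

Let $K$ be the convex hull of the points $z^{F'}$. Every $s_y$ is at least $1$ on $K$. For $z\in K$ put
\[
\kappa(z)=\min_{y\in V':\ \langle\omega,y\rangle>0}\frac{s_y(z)}{\langle\omega,y\rangle},\qquad
\tilde z=z-\kappa(z)\,\omega,\qquad
g_y(z)=s_y(\tilde z)=s_y(z)-\kappa(z)\langle\omega,y\rangle .
\]
The function $\kappa$ is continuous, positive, and concave. Hence each $g_y$ is continuous and convex, and $0\le g_y\le s_y$. In particular $\tilde z\ge0$. Taking $z=z^{F'}$ proves (b).

\smallskip\noindent\emph{Step 3: the labels are faces.}
Write $z\in K$ as a convex combination of the $z^{F'}$. Let $\lambda_F$ be the total coefficient of the faces with carrier $F$. For $w\in W$ and $u\in H$ we have
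\[
\omega_wx_w(\lambda)\le z_w\le\omega_w\bigl(x_w(\lambda)+r_w\bigr),\qquad z_u\ge\frac R\eta\,\lambda[u].
\]
Taking $y\in W$ in the definition of $\kappa$ gives
\begin{equation}\label{eq:kappa}
\kappa(z)\le\mu(\lambda).
\end{equation}
Let $G=\{v\in V\mid\tilde z_v<R\}$. A solid $w\in G$ has $\omega_w(x_w(\lambda)-\kappa(z))<R=\omega_wr_w$, and so $x_w(\lambda)-r_w<\mu(\lambda)$. A hollow $u\in G$ has $\lambda[u]<\eta$. Thus $G\subseteq S_\eta(\lambda)$, and $G\in T$ by Lemma~\ref{lem:scales}(b).

Let $Y$ be either of the two sets in (a). By \eqref{eq:support}, applied to $\tilde z$, every $y\in Y$ lies in $|G|$. By \eqref{eq:gap}, $Y\in T'$. Moreover $Y$ contains a vertex $y_0$ that attains the minimum defining $\kappa(z)$, because $g_{y_0}(z)=0$.

\smallskip\noindent\emph{Step 4: the carriers are not forbidden.}
Suppose that the carrier of $Y$ contains a hollow vertex $u$ and that all its solid vertices lie in $A(u)$. Then $u\in G\subseteq S_\eta(\lambda)$. Since $\langle\omega,y_0\rangle>0$, the support of $y_0$ contains a solid vertex. Let $a$ be one with $\omega_a$ largest. Then $a\in A(u)$, and Lemma~\ref{lem:scales}(c) gives
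\[
\kappa(z)=\frac{s_{y_0}(z)}{\langle\omega,y_0\rangle}\ge\frac1{\omega_a}=\theta r_a>\mu(\lambda).
\]
This contradicts \eqref{eq:kappa}.
\end{proof}

\section{From collapsible links to convex subdivisions}\label{sec:links}

We now retriangulate the complex of a code so that its missing faces become forbidden faces. We use four known results.

\begin{itemize}
\item[(F1)] If finitely many convex sets, all open or all closed, have a nonempty convex union, then their nerve is collapsible (\cite[Lemma 5.9]{CFS} and \cite[Proposition 4.2]{JN}).
\item[(F2)] Let $\Delta'$ subdivide $\Delta$. If a nonempty face $\sigma'\in\Delta'$ has the same dimension as its carrier $\sigma$, then $\Lk_{\sigma'}(\Delta')$ and $\Lk_\sigma(\Delta)$ are PL homeomorphic. This is the PL invariance of links; see \cite[Chapter 2]{RS}.
\item[(F3)] Let $f\colon X\to Y$ be a PL surjection of compact polyhedra. If $Y$ and all the fibers $f^{-1}(y)$ are PL collapsible, then so is $X$. This is a theorem of Homma and Cohen; see \cite{Cohen} and \cite[Theorem 22.4]{Melikhov}.
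\item[(F4)] For every subdivision $\Delta'$ of $\Delta$, some iterated derived subdivision of $\Delta$ subdivides $\Delta'$ (\cite[Chapter I, Lemma 4]{Zeeman}; see also \cite[Lemma 3]{AI}).
\end{itemize}

\subsection{Prisms and link lemmas}

Let $B$ be a complex, and let $I=\{t_1<\dots<t_l\}$ be an ordered set of some of its vertices. Introduce a new vertex $t'$ for each $t\in I$. The \emph{prism} $P(B,I)$ has the faces $\delta\cup\gamma'\cup\beta$, where
\[
\delta\cap I=\emptyset,\qquad\gamma,\beta\subseteq I,\qquad\delta\cup\gamma\cup\beta\in B,
\]
and every element of $\gamma$ is at most every element of $\beta$. Its \emph{bottom} ($\gamma=\emptyset$) is $B$. Its \emph{top} ($\beta=\emptyset$) is a copy $B'$ of $B$. This is the staircase triangulation of $|B|\times[0,1]$, pinched at the vertices outside $I$. For a PL function $p\ge0$ on a polyhedron, let
\[
\Omega(p)=\{(y,\xi)\mid0\le\xi\le p(y)\}.
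\]

\begin{lemma}\label{lem:prism}
\begin{itemize}
\item[(a)] If $t_1',\dots,t_l'$ are added to $B$ in this order, then $t_i$ is a parent of $t_i'$.
\item[(b)] Let $p$ be affine on the simplices of $B$, positive on $I$, and zero at the other vertices. Placing $B$ at height $0$ and $t'$ at $(t,p(t))$ makes $P(B,I)$ a triangulation of $\Omega(p)$, whose top is the graph of $p$.
\item[(c)] Let $p,\tilde p\ge0$ be PL functions on a compact polyhedron with the same zero set. There is a PL homeomorphism $\Omega(p)\to\Omega(\tilde p)$ that fixes the bottom pointwise and takes graph onto graph.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), if $\max\gamma=t_i$, then $t_i$ may be added to $\beta$.

For (b), let $p_i$ be affine on simplices, agree with $p$ on $t_1,\dots,t_i$, and vanish at the other vertices. Over a simplex not containing $t_i$, the functions $p_{i-1}$ and $p_i$ agree. Over a simplex containing $t_i$, the region between their graphs is the cone from $t_i'$ over the graph of $p_{i-1}$. These cones and their faces are exactly what is added with $t_i'$.

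For (c), choose a triangulation on whose simplices both functions are affine, and apply (b) twice.
\end{proof}

Deleting a face from a complex can destroy the collapsibility of other links. We therefore delete a face only after inserting a collar around it. Let $\tau$ be a nonempty face of $\Delta$ that is not a facet. Put $L=\Lk_\tau(\Delta)$, and let $\Delta-\tau$ be the complex of faces not containing $\tau$. Order the vertices of $L$, and let $P$ be the prism over $L$ in which $I$ consists of all of them. Define
\[
\Delta^\tau=(\Delta-\tau)\cup(\partial\tau*P),\qquad\Delta^+=\Delta^\tau\cup(\bar\tau*L').
\]

The complex $\Delta^+$ is a subdivision of $\Delta$. To see this, perform stellar subdivisions at the faces $\tau\cup\{t\}$ for the vertices $t$ of $L$ in order, calling the new vertices $t'$. Each step replaces $t$ by $t'$ in the link of $\tau$, and adds the join of $\partial\tau$ with the next portion of the prism.

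\begin{lemma}\label{lem:open}
If $\Delta$ and $\Lk_\tau(\Delta)$ are PL collapsible, then so is $\Delta^\tau$.
\end{lemma}

\begin{proof}
The stellar subdivision of $\Delta$ at $\tau$ is $(\Delta-\tau)\cup(\partial\tau*\cone_{\hat\tau}(L))$. Map $\Delta^\tau$ simplicially onto it by sending every primed vertex to $\hat\tau$ and fixing the others. The fiber over a point of $|\Delta-\tau|$ is a point.

Every other point is interior to a face $\alpha\cup\beta\cup\{\hat\tau\}$ with $\alpha\in\partial\tau$ and $\beta\in L$. On its fiber the coordinates at unprimed vertices are prescribed, and the remaining mass is distributed over the primed vertices. The fiber is therefore a copy of the complex $\{\gamma'\mid\gamma'\cup\beta\in P\}$. This is $L'$ if $\beta=\emptyset$, and otherwise it is a cone with apex $(\min\beta)'$. Now apply (F3).
\end{proof}

\begin{lemma}\label{lem:remove}
Let $\M$ be a set of nonempty faces of $\Delta$ with PL collapsible links, and let $\tau$ be maximal in $\M$. There is a subdivision $\Delta_1$ of $\Delta$, in which every member of $\M$ is still a face, such that:
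\begin{itemize}
\item[(a)] $\Lk_\tau(\Delta_1)$ is collapsible, and none of its vertices lies in a member of $\M$;
\item[(b)] every $\sigma\in\M\setminus\{\tau\}$ has a PL collapsible link in $\Delta_0=\Delta_1-\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
By maximality of $\tau$, every member of $\M$ is a face of $\Delta^+$. Let $\sigma\in\M\setminus\{\tau\}$. If $\sigma\subset\tau$, the definitions give
\[
\Lk_\sigma(\Delta^\tau)=\bigl(\Lk_\sigma(\Delta)\bigr)^{\tau\setminus\sigma}.
\]
The link of $\tau\setminus\sigma$ in $\Lk_\sigma(\Delta)$ is $L$, so this complex is PL collapsible by Lemma~\ref{lem:open}. If $\sigma\not\subset\tau$, then $\sigma\notin\bar\tau*L'$. Hence $\Lk_\sigma(\Delta^\tau)=\Lk_\sigma(\Delta^+)$, which is PL collapsible by (F2).

Choose a collapsible subdivision of $L'$. Every face of $\Delta^+$ is the join of a face of $L'$ and a face with no primed vertex. The subdivision therefore extends by joins to a subdivision $\Delta_1$ of $\Delta^+$ that leaves the unprimed faces intact. This gives (a). Since $\Delta_0$ subdivides $\Delta^\tau$, (F2) gives (b).
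\end{proof}

\subsection{A triangulation adapted to all missing faces}

Suppose that a PL homeomorphism $\varphi\colon|\Delta|\to|T|$ takes every simplex of $\Delta$ onto a subcomplex of $T$. For $G\in T$, let $c(G)$ be the smallest face of $\Delta$ whose image contains $G$. Given a set $\M$ of faces of $\Delta$, call a vertex $v$ of $T$ \emph{hollow} if $c(v)\in\M$, and \emph{solid} otherwise.

The next proof rebuilds $\Delta$ by elementary expansions, replacing each by layers of prisms. A similar replacement is used by Adiprasito and Funar \cite{AF} to give collapsible polyhedra CAT(0) cubical structures.

\begin{proposition}\label{prop:triang}
Let $\M$ be a set of nonempty faces of $\Delta$ with PL collapsible links. There are $T$ and $\varphi$ as above, an ordering $v_1,\dots,v_N$ of the vertices of $T$, and an index $q$ such that:
\begin{itemize}
\item[(a)] every nonempty $G\in T$ has a vertex $v$ with $c(v)=c(G)$;
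\item[(b)] $v_1,\dots,v_q$ are solid, and each $v_j$ with $j>q$ has a solid parent $w_j$;
\item[(c)] if $u=v_j$ is hollow, then every solid vertex $a$ with $c(a)\subseteq c(u)$ precedes $u$ and differs from $w_j,\dots,w_N$.
\end{itemize}
\end{proposition}

\begin{proof}
We use induction on $|\M|$, for all complexes at once. If $\M=\emptyset$, take $T=\sd\Delta$ and $q=N$.

Otherwise take $\tau$, $\Delta_1$, and $\Delta_0$ from Lemma~\ref{lem:remove}. It suffices to prove the statement for $(\Delta_1,\M)$. Indeed, passing to carriers in $\Delta$ preserves (a). It does not affect (b) or (c), because the members of $\M$ and their faces have not been subdivided. By induction we have $T$ and $\varphi$ for $(\Delta_0,\M\setminus\{\tau\})$. We extend them, placing all new vertices at the end of the ordering.

Reverse a collapse of $\Lk_\tau(\Delta_1)$. This lists its faces in pairs $(\beta,\beta\cup\{b\})$, beginning with a pair in which $\beta=\emptyset$, so that every initial segment of pairs forms a complex. Thus $\Delta_1$ is obtained from $\Delta_0$ by successively attaching simplices $\alpha\cup\{b\}$ along $\cone_b(\partial\alpha)$, where $\alpha=\tau\cup\beta$. By Lemma~\ref{lem:remove}(a), the vertex $b$ never lies in a member of $\M$.

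\smallskip\noindent\emph{One attachment.}
Assume that $T$ and $\varphi$ have been extended up to this point and satisfy (a). Let $B$ be the subcomplex $\varphi(\cone_b(\partial\alpha))$ of $T$. Let $I$ be the set of its vertices outside $\varphi(\partial\alpha)$, in any order. Glue $P(B,I)$ to $T$ along $B$, and glue $P(B',I')$ to its top. Call the two sets of new vertices $I'$ and $I''$.

Let $p$ be affine on the simplices of $B$, equal to $1$ on $I$, and equal to $0$ at the other vertices. By (a), a simplex with all its vertices in $\varphi(\partial\alpha)$ lies in $\varphi(\partial\alpha)$. So the zero set of $p$ is exactly $\varphi(\partial\alpha)$. By Lemma~\ref{lem:prism}(b), the two prisms triangulate $\Omega(2p)$, with $I'$ at height $1$ and $I''$ at height $2$.

Let $\tilde p$ be the barycentric coordinate of $b$ on $|\cone_b(\partial\alpha)|$, and let $\hat\alpha$ be the barycenter of $\alpha$. The map
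\[
(y,\xi)\longmapsto y+\xi(\hat\alpha-b)
\]
is a PL homeomorphism from $\Omega(\tilde p)$ onto the simplex $\alpha\cup\{b\}$. It is the identity on the bottom and takes the graph onto $\alpha$. The functions $\tilde p$ and $2p\circ\varphi$ have the same zero set. By Lemma~\ref{lem:prism}(c), $\varphi$ extends to a PL homeomorphism taking $\alpha\cup\{b\}$ onto the double prism and $\alpha$ onto its top.

The vertices in $I'$ have $c(v)=\alpha\cup\{b\}$, and those in $I''$ have $c(v)=\alpha$. A new face either meets $I'$, or lies in the top and meets $I''$. Hence (a) still holds.

Append first $I'$ and then $I''$ to the ordering. By Lemma~\ref{lem:prism}(a), each new vertex has a parent $w\in I\cup I'$. Every such $w$ has $b\in c(w)$. Therefore
\begin{equation}\label{eq:parents}
c(w)\text{ is not contained in any member of }\M .
\end{equation}
In particular $w$ is solid, and (b) still holds.

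\smallskip\noindent\emph{Condition (c).}
After all the attachments, every new vertex $v$ has $c(v)\supseteq\tau$. Let $u$ be hollow, and let $a$ be solid with $c(a)\subseteq c(u)$. If $a$ were new, then $\tau\subseteq c(a)\subseteq c(u)\in\M$. Maximality of $\tau$ would give $c(a)=\tau$, making $a$ hollow. So $a$ is old. By \eqref{eq:parents}, it is not the parent of any new vertex. This proves (c) when $u$ is new. When $u$ is old, (c) follows from this and the inductive hypothesis.
\end{proof}

To return from $T$ to the barycentric subdivisions of $\Delta$, we use an argument of Adiprasito and Izmestiev \cite{AI}, who trace it to work of Morelli.

\begin{lemma}\label{lem:derived}
Let $\varphi\colon|\Delta|\to|T|$ be a PL homeomorphism. For every sufficiently large $m$ there is an $m$-fold derived subdivision $D$ of $\Delta$ such that $\varphi$ is affine on the simplices of $D$, and $\varphi(D)$ is a subdivision of $T$ that is regular over $T$.
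\end{lemma}

\begin{proof}
Apply (F4) three times. First choose an iterated derived subdivision $D_1$ of $\Delta$, with $\varphi$ affine on its simplices, such that $\varphi(D_1)$ subdivides $T$. Next choose an iterated derived subdivision $E$ of $T$ that subdivides $\varphi(D_1)$. Finally choose an iterated derived subdivision $D_2$ of $D_1$ such that $\varphi(D_2)$ subdivides $E$.

By Lemma~\ref{lem:regular}, $\varphi(D_2)$ is regular over $\varphi(D_1)$, hence over $E$, hence over $T$. The same lemma shows that further derived subdivisions remain regular over $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The implication (iii)$\Rightarrow$(ii) is immediate.

\begin{proof}[Proof of (ii)$\Rightarrow$(i)]
Let $\{U_i\}$ be an open or closed convex realization of a subdivision $\C'$ with complex $\Delta'$. Let $\sigma\in\Delta\setminus\C$, and choose $\sigma'\in\Delta'$ with carrier $\sigma$ and the same dimension. Then $\sigma'\notin\C'$. The nonempty convex set $U_{\sigma'}=\bigcap_{i\in\sigma'}U_i$ is therefore the union of the sets $U_{\sigma'}\cap U_j$ with $j\notin\sigma'$. Their nerve is $\Lk_{\sigma'}(\Delta')$, which is collapsible by (F1). By (F2), $\Lk_\sigma(\Delta)$ is PL collapsible.
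\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(iii)]
Apply Proposition~\ref{prop:triang} with $\M=\Delta\setminus\C$. Let $T_q$ be the restriction of $T$ to $\{v_1,\dots,v_q\}$. Add a new solid vertex $v_0$, and put
\[
\widehat T=T\cup\cone_{v_0}(T_q).
\]
Give $v_1,\dots,v_q$ the parent $v_0$. For hollow $u$, let $A(u)$ be the set of solid vertices $a$ of $T$ with $c(a)\subseteq c(u)$. By Proposition~\ref{prop:triang}(b) and (c), this is a folding structure on $\widehat T$. By Proposition~\ref{prop:triang}(a),
\begin{equation}\label{eq:missing}
\text{every $G\in T$ with $c(G)\in\M$ is forbidden, and in particular is not in $T_q$.}
\end{equation}

For large $m$, take $D$ from Lemma~\ref{lem:derived} and put $T'=\varphi(D)$. The choice of interior points in a derived subdivision affects neither its combinatorial type nor the carriers. So $\sd^m\C$ is identified with the set consisting of $\emptyset$ and the nonempty faces of $T'$ whose carrier $G\in T$ has $c(G)\notin\M$.

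Extend $T'$ to a subdivision $\widehat T'$ of $\widehat T$ by coning its restriction to $|T_q|$ with $v_0$. This subdivision is regular. Indeed, put $h(v_0)=0$, and extend each affine function $\ell$ by $\ell(v_0)=0$ or $1$, according as the simplex to be cut out contains $v_0$ or not. To cut out $v_0$ alone, take $\ell$ large on the opposite face.

Apply Proposition~\ref{prop:cover} to $\widehat T'$, and discard the function $g_{v_0}$. For every $z\in K$, both of the sets
\[
\{y\ne v_0\mid g_y(z)<2\},\qquad\{y\ne v_0\mid g_y(z)\le2\}
\]
are then codewords of $\sd^m\C$. This follows from \eqref{eq:missing}: if $v_0$ was removed from the set, the remaining face lies in $|T_q|$, and otherwise its carrier is not forbidden.

It remains to make every codeword appear. We cut off small caps, as in the proof of the monotonicity theorem of Cruz et al.\ \cite[Theorem 1.3]{CGIK}. Work in the affine hull of $K$. If $K$ is a point, replace it by an interval on which the $g_y$ are constant. Choose a smooth, positive, strictly concave function $f$ on $K$, and put
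\begin{gather*}
K^+=\{(z,\xi)\mid z\in K,\ 0\le\xi\le f(z)\},\\
U_y=\{(z,\xi)\in\operatorname{int}K^+\mid g_y(z)<2\},\qquad
Q_y=\{(z,\xi)\in K^+\mid g_y(z)\le2\}.
\end{gather*}
The $U_y$ are open and convex, and the $Q_y$ are closed and convex. In both families all labels are codewords of $\sd^m\C$.

For each codeword $\sigma$, choose a facet $F_\sigma\supseteq\sigma$ of $T'$. By Proposition~\ref{prop:cover}(b) and continuity, there is a point $z_\sigma\in\operatorname{int}K$ with $g_y(z_\sigma)<2$ for all $y\in F_\sigma$. These points can be chosen distinct. Since $F_\sigma$ is a facet, both displayed sets of neurons equal $F_\sigma$ throughout a neighborhood of $z_\sigma$.

By strict concavity, a hyperplane slightly below the tangent hyperplane at $(z_\sigma,f(z_\sigma))$ cuts from $K^+$ a small closed cap lying over this neighborhood. Choose these caps pairwise disjoint. For every $y\notin\sigma$, intersect $U_y$ with the open half-space, and $Q_y$ with the closed half-space, on the side away from the cap. In each family, every point whose label changes receives the label $\sigma$, and the interior of the cap has this label.

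Both families now realize $\sd^m\C$. Their ambient dimension is at most $N+2$, which does not depend on $m$. Taking products with a Euclidean space, we may use $d=N+2$ for all large $m$.
\end{proof}

\section{Comparison with local obstructions}\label{sec:compare}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
If $\C\supseteq\Ccol(\Delta(\C))$, then some $\sd^m\C$ is convex and so has property $\mathcal P$. Descending $m$ times, $\C$ has property $\mathcal P$.

The containment holds for convex codes by the implication (ii)$\Rightarrow$(i). By (F2), the link of each missing face of $\C$ is PL homeomorphic to the link of a missing face of $\sd\C$. So the containment passes from $\sd\C$ to $\C$. The same reasoning applies to having no local obstructions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By Theorems~\ref{thm:curto} and~\ref{thm:main}, it suffices to show that $\Cmin(\Delta)=\Ccol(\Delta)$. Let $L$ be a contractible link of a nonempty face. We show that $L$ is PL collapsible.

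In case (a), $L$ has at most seven vertices. Every $\mathbb Z_2$-acyclic complex with at most seven vertices is collapsible, by Bagchi and Datta \cite[Theorem 1]{BD}. In case (b), $L$ is a tree. In case (c), $L$ is a graph or a proper subcomplex of a triangulated $2$-sphere. Such a subcomplex has an edge lying in exactly one of its triangles, as long as it has a triangle. So $L$ collapses to a contractible graph, which is a tree. In case (d), $L$ is a PL ball. Example~\ref{ex:dunce} shows that the equivalence fails for nine neurons.
\end{proof}

The theorem gives no explicit value of $m_0$, and in general there is no computable one. The reason is the same as in \cite[Theorem 4]{AI}. Let $L$ be a closed combinatorial $5$-manifold with one open facet removed. By Whitehead's theorem that a collapsible PL manifold is a ball \cite[Chapter 3]{RS}, $L$ is PL collapsible exactly when the manifold is a PL sphere. Let $\C$ consist of all faces of $\cone_v(L)$ except $\{v\}$. The link of $v$ in the complex of $\sd^m\C$ is $\sd^mL$, which is collapsible whenever $\sd^m\C$ is convex. Collapsibility of a given complex can be checked by a finite search. A computable bound on $m_0$ in terms of the number of neurons would therefore recognize the PL $5$-sphere, contrary to Novikov's theorem \cite{VKF}.

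In this argument the subdivisions are all spent on a single link. We do not know how many are needed when every link of a missing face is already the nerve of a convex open cover of a convex set, as in Example~\ref{ex:LSW}. Theorem~\ref{thm:main} shows that the number is finite, and it would measure the strength of the non-local obstructions in a code.

\end{document}
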